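\documentclass[onecolumn,conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Short Proof of a Corrected Matching Theorem for Joint Source-Channel Communication under Correlated Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budkuley, Dey and Prabhakaran gave conditions under which uncoded transmission and i.i.d.\ jamming form a Nash equilibrium when the jammer sees the whole codeword. We prove their theorem directly, using one likelihood ratio for the user and one conditional expectation for the jammer. The printed statement needs two corrections, as binary counterexamples show. It omits the hypothesis $I(S;\hat S)=I(X;Y)$, and its condition on the jammer's cost has a stray factor $p_X(x)$. We prove the corrected statement at every block length, with each player's budget equal to the expected cost of the proposed strategy. For these budgets, finite alphabets and a non-constant payoff, it covers every instance of the printed theorem whose conclusion holds at all block lengths.
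\end{abstract}

\section{Introduction}
This paper concerns a zero sum game played over a Joint Source-Channel Communication (JSCC) system. A user sends an i.i.d.\ source over a memoryless channel, and a jammer who sees the entire codeword tries to raise the distortion. When there is no jammer, separate source and channel coding is optimal in the limit of long blocks~\cite{shannon}. Gastpar, Rimoldi and Vetterli~\cite{gastpar} found matching conditions under which a single-letter, or \emph{uncoded}, scheme is already optimal.

Ba\c{s}ar~\cite{basar} solved the jamming game for a Gaussian source and channel. Budkuley, Dey and Prabhakaran~\cite[Theorem~2]{bdp} then extended the matching conditions to general systems with a jammer. For the user, their proof invokes~\cite[Theorem~6]{gastpar}, which rests on the converse to the separation theorem and on inverse characterizations of the capacity-cost and rate-distortion optimizers. For the jammer, it introduces a distortion cost function, uses it to reduce block strategies to i.i.d.\ ones, and then compares the latter.

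There are other treatments of the problem without a jammer. Kulkarni and Coleman~\cite{kc} use the data processing inequality as a convex relaxation. Dhingra and Kulkarni~\cite{dk} recently verified the Karush--Kuhn--Tucker conditions of this relaxation at every block length, and showed that it also covers no-signaling codes. Closest to our method is the bound of Kostina and Verd\'u on the excess-distortion probability~\cite[Theorem~1]{kv}. The change of measure we use for the user is the one in their proof, applied here to average distortion.

We give a self-contained proof that works directly with block strategies. The user's inequality follows because one likelihood ratio has mean at most one. The jammer's inequality follows by conditioning on the two channel inputs. The theorem is false as printed in~\cite{bdp}, so we prove it with two corrections: we restore a hypothesis of~\cite{gastpar}, and we repair the normalization of the jammer's cost. We also show that, for finite alphabets and a non-constant payoff, both corrected conditions are necessary for equilibrium at all block lengths, given the remaining hypotheses.

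Section~\ref{sec:model} sets up the game. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:examples} treats the Gaussian and binary systems and gives the counterexamples. Section~\ref{sec:discussion} proves necessity and compares the proofs, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Statement}\label{sec:model}
\subsection{The Communication Setup}
Alphabets are finite, as in~\cite{bdp}, except in Remark~\ref{rem:densities} and Section~\ref{sec:gaussian}. Logarithms are natural, and $\KL$ is the Kullback--Leibler divergence. A single-letter pmf with vector arguments denotes a product, as in $p_S(s^n)=\prod_i p_S(s_i)$.

A JSCC System with a Jammer (JSCCSJ) consists of a source $p_S$, a channel $p_{Y|X,J}$, real-valued costs $\rho_X(x)$ and $\rho_{J|X}(j|x)$, and a distortion measure $d(s,\hat s)\in[0,\infty)$. We discard source letters of probability zero. At block length $n$, the user chooses an encoder $f$ and a decoder $g$, and the jammer chooses a strategy $\lambda$. All three are conditional pmfs, and the joint pmf of the system is
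\begin{equation}\label{eq:joint}
p_S(s^n)\,f(x^n|s^n)\,\lambda(j^n|x^n)\,p_{Y|X,J}(y^n|x^n,j^n)\,g(\hat s^n|y^n).
\end{equation}
The user may also draw the pair $(f,g)$ at random, independently of the source.

The strategies are \emph{feasible} if, respectively,
\begin{equation*}
\frac1n\sum_{i=1}^n\E[\rho_X(X_i)]\le P_U,
\qquad
\frac1n\sum_{i=1}^n\E[\rho_{J|X}(J_i|X_i)]\le P_J .
\end{equation*}
In~\cite{bdp} the user's constraint is written for each codeword. Every code that satisfies it in that form is feasible here.

\subsection{The Problem Statement}
The user minimizes, and the jammer maximizes, the payoff
\begin{equation*}
D(f,\lambda,g)=\frac1n\sum_{i=1}^n\E[d(S_i,\hat S_i)].
\end{equation*}
Fix $p_{X|S}$, $p_{J|X}$ and $p_{\hat S|Y}$, and let $f^*$, $\lambda^*$ and $g^*$ be their $n$-fold products. Thus $(f^*,g^*)$ is uncoded transmission and $\lambda^*$ is i.i.d.\ jamming.

Random variables without a time index have the joint pmf $p_S\,p_{X|S}\,p_{J|X}\,p_{Y|X,J}\,p_{\hat S|Y}$. The symbols $p_X$, $p_Y$, $p_{Y|X}$, $p_{S|X}$ and $p_{S|\hat S}$ always refer to this pmf. We put $p_{Y|X}(y|x)=\sum_j p_{J|X}(j|x)p_{Y|X,J}(y|x,j)$ for every $x$. If $\hat s$ has probability zero, $p_{S|\hat S}(\cdot|\hat s)$ may be any pmf.

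As in~\cite{gastpar} and~\cite[Lemma~7]{bdp}, the budgets are the amounts that the proposed strategies spend:
\begin{equation}\label{eq:budgets}
P_U=\E[\rho_X(X)],\qquad P_J=\E[\rho_{J|X}(J|X)].
\end{equation}
Their payoff is $D^*=\E[d(S,\hat S)]$. They form a \emph{Nash equilibrium} if
\begin{equation}\label{eq:nash}
D(f^*,\lambda,g^*)\le D^*\le D(f,\lambda^*,g)
\end{equation}
for every feasible $(f,g)$ and every $\lambda$ that is feasible against $f^*$.

\section{The Main Result}\label{sec:main}
For $p_X(x)>0$, define
\begin{equation*}
h(x,j)=\sum_{s,y,\hat s}p_{S|X}(s|x)\,p_{Y|X,J}(y|x,j)\,p_{\hat S|Y}(\hat s|y)\,d(s,\hat s).
\end{equation*}
This is the expected distortion of the uncoded scheme when the channel inputs are $x$ and $j$.

\begin{theorem}\label{thm:main}
Let the budgets be given by~\eqref{eq:budgets}. Suppose that there are constants $a_1,b_1>0$, $\mu\ge0$ and $a_2$, and real functions $d_0$ and $m$, such that
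\begin{subequations}\label{eq:match}
\begin{align}
\rho_X(x)&\ge a_1\KL\big(p_{Y|X}(\cdot|x)\,\|\,p_Y\big)+a_2,
&&\text{with equality if }p_X(x)>0,\label{eq:a}\\
d(s,\hat s)&=-b_1\log p_{S|\hat S}(s|\hat s)+d_0(s),\label{eq:b}\\
h(x,j)&\le\mu\,\rho_{J|X}(j|x)+m(x),
&&\text{with equality if }p_{J|X}(j|x)>0,\label{eq:c}
\end{align}
\end{subequations}
where~\eqref{eq:c} is required only for $p_X(x)>0$. Then, for every $n$ and all feasible $(f,g)$ and $\lambda$,
\begin{equation}\label{eq:main}
D(f^*,\lambda,g^*)\le D^*\le D(f,\lambda^*,g)+b_1\big[I(X;Y)-I(S;\hat S)\big].
\end{equation}
In particular, if $I(S;\hat S)=I(X;Y)$, then uncoded transmission and i.i.d.\ jamming form a Nash equilibrium at every block length.
\end{theorem}

\begin{proof}
We treat the two players in turn.

\emph{Part A (the user).} Against $\lambda^*$, a code $(f,g)$ faces the memoryless channel $p_{Y|X}$. Consider
\begin{equation*}
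L=\frac{p_{S|\hat S}(S^n|\hat S^n)}{p_S(S^n)}\cdot\frac{p_Y(Y^n)}{p_{Y|X}(Y^n|X^n)} .
\end{equation*}
On outcomes of positive probability, the denominators cancel the source and channel factors of the joint pmf. Hence
\begin{equation}\label{eq:mean}
\E[L]\le\sum_{y^n}p_Y(y^n)\sum_{\hat s^n}g(\hat s^n|y^n)\sum_{s^n}p_{S|\hat S}(s^n|\hat s^n)\sum_{x^n}f(x^n|s^n)=1 .
\end{equation}
This bound survives averaging over a random choice of $(f,g)$. Since $\log L\le L-1$, it gives $\E[\log L]\le0$.

By~\eqref{eq:b}, the quantity $\log\big(p_{S|\hat S}(s|\hat s)/p_S(s)\big)+d(s,\hat s)/b_1$ depends on $s$ alone. Its mean is therefore the same for $(S_i,\hat S_i)$ as for $(S,\hat S)$, so
\begin{equation}\label{eq:source}
\frac1n\E\left[\log\frac{p_{S|\hat S}(S^n|\hat S^n)}{p_S(S^n)}\right]
=I(S;\hat S)+\frac{D^*-D(f,\lambda^*,g)}{b_1}.
\end{equation}
By~\eqref{eq:a} and feasibility,
\begin{equation}\label{eq:channel}
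\frac1n\E\left[\log\frac{p_{Y|X}(Y^n|X^n)}{p_Y(Y^n)}\right]
=\frac1n\sum_{i=1}^n\E\big[\KL\big(p_{Y|X}(\cdot|X_i)\,\|\,p_Y\big)\big]
\le\frac{P_U-a_2}{a_1}=I(X;Y),
\end{equation}
where the last step averages the equality case of~\eqref{eq:a} over $p_X$. Subtracting~\eqref{eq:channel} from~\eqref{eq:source} and using $\E[\log L]\le0$ gives the right inequality in~\eqref{eq:main}.

\emph{Part B (the jammer).} Against $(f^*,g^*)$, the pmf~\eqref{eq:joint} equals
\begin{equation*}
p_X(x^n)\,\lambda(j^n|x^n)\prod_{i=1}^n p_{S|X}(s_i|x_i)\,p_{Y|X,J}(y_i|x_i,j_i)\,p_{\hat S|Y}(\hat s_i|y_i).
\end{equation*}
Thus $X_i\sim p_X$ and $\E[d(S_i,\hat S_i)\mid X^n,J^n]=h(X_i,J_i)$ for every $\lambda$. By~\eqref{eq:c}, feasibility, and then the equality case of~\eqref{eq:c},
\begin{equation*}
D(f^*,\lambda,g^*)=\frac1n\sum_{i=1}^n\E[h(X_i,J_i)]\le\mu P_J+\E[m(X)]=\E[h(X,J)]=D^*.\qedhere
\end{equation*}
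\end{proof}

Conditions~\eqref{eq:a} and~\eqref{eq:b} are exactly those of~\cite[Theorem~2]{bdp}. The two statements differ in the following respects.

First, the equality $I(S;\hat S)=I(X;Y)$ does not appear in~\cite{bdp}, although the theorem of~\cite{gastpar} invoked there requires it.

Second, the jammer condition printed in~\cite{bdp} reads, in our notation,
\begin{equation}\label{eq:printed}
\rho_{J|X}(j|x)\ge c_1\,p_X(x)\,h(x,j)+c_2,\qquad\text{with equality if }p_{J|X}(j|x)>0,
\end{equation}
where $c_1>0$. The proof of~\cite[Lemma~7]{bdp} then takes the expected cost of a strategy $q(j|x)$ to be $\sum_{x,j}q(j|x)\rho_{J|X}(j|x)$, without the weight $p_X(x)$. There are two natural repairs, and~\eqref{eq:c} contains both with $\mu=1/c_1$:
\begin{itemize}
\item Delete $p_X(x)$ from~\eqref{eq:printed}. Then $m(x)=-c_2/c_1$.
\item Keep~\eqref{eq:printed} and the unweighted sum, which amounts to charging the jammer $\rho_{J|X}(j|x)/p_X(x)$. For this cost, $m(x)=-c_2/(c_1p_X(x))$.
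\end{itemize}
When $p_X$ is uniform on its support, \eqref{eq:printed} implies~\eqref{eq:c} with no repair.

\begin{remark}[Continuous alphabets]\label{rem:densities}
The same proof applies when $p_S$, $p_{S|\hat S}$, $p_Y$ and $p_{Y|X}$ are densities and the strategies are arbitrary kernels. Assume that the equalities in~\eqref{eq:a} and~\eqref{eq:c} hold almost surely, and that $D^*$, $P_U$, $P_J$ and both mutual informations are finite. Then~\eqref{eq:mean} follows from Tonelli's theorem. In~\eqref{eq:source} we may assume $D(f,\lambda^*,g)<\infty$, and the function of $s$ used there is integrable because $I(S;\hat S)$ and $D^*$ are finite. The conditioning in~\eqref{eq:channel} is valid because each log-likelihood ratio has an integrable negative part. Finally, $m(X)=h(X,J)-\mu\rho_{J|X}(J|X)$ is integrable.
\end{remark}

\section{Some Illustrations of Theorem~\ref{thm:main}}\label{sec:examples}
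We check the hypotheses for the two systems studied in~\cite{bdp}. We then modify the binary system to show that neither correction can be dropped.

\subsection{The Gaussian JSCCSJ}\label{sec:gaussian}
This system goes back to~\cite{basar}. Let $S\sim\mathcal N(0,1)$ and $Y=X+J+Z$, with independent noise $Z\sim\mathcal N(0,\sigma^2)$ and $\sigma^2>0$. Take squared error distortion, costs $x^2$ and $j^2$, and budgets $0<P_J<P_U$. Put
\begin{equation*}
t=\min\left\{\sqrt{\frac{P_J}{P_U}},\ \frac{P_J+\sigma^2}{P_U}\right\}\in(0,1),
\qquad
\kappa=\frac{(1-t)P_U}{(1-2t)P_U+P_J+\sigma^2}\in(0,1].
\end{equation*}
The strategies are $X=\sqrt{P_U}\,S$, $J=-tX+R$ with independent $R\sim\mathcal N(0,P_J-t^2P_U)$, and $\hat S=\E[S|Y]=\kappa Y/\sqrt{P_U}$. By the choice of $t$, either $R=0$ or $\kappa=1$.

The divergence in~\eqref{eq:a} is a positive multiple of $x^2$ plus a constant. The density $p_{S|\hat S}(\cdot|\hat s)$ is Gaussian with mean $\hat s$ and fixed variance. Hence~\eqref{eq:a} and~\eqref{eq:b} hold. The encoder and decoder are invertible, so $I(S;\hat S)=I(X;Y)$. With $\theta=\kappa(1-\kappa)/t\ge0$,
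\begin{align*}
P_U\,h(x,j)&=\big((1-\kappa)x-\kappa j\big)^2+\kappa^2\sigma^2\\
&=(\kappa^2+\theta)j^2+\big((1-\kappa)^2+\theta t^2\big)x^2+\kappa^2\sigma^2-\theta(j+tx)^2 .
\end{align*}
Dropping the last term gives~\eqref{eq:c}, with equality almost surely because $\theta R^2=0$. By Remark~\ref{rem:densities}, these strategies form a Nash equilibrium for every $n$.

\subsection{The Binary JSCCSJ}
Let $S\sim\mathrm{Bern}(1/2)$ and $Y=X\oplus J\oplus Z$, with independent $Z\sim\mathrm{Bern}(p)$ and $0\le p<1/2$. Take Hamming distortion, constant $\rho_X=P_U$, and $\rho_{J|X}(j|x)=j$ with $0<P_J<1/2$. The strategies are $X=S$, $\hat S=Y$, and $J\sim\mathrm{Bern}(P_J)$ independent of $X$.

Both $p_{Y|X}$ and $p_{S|\hat S}$ are binary symmetric channels with crossover probability $p+(1-2p)P_J\in(0,1/2)$. This gives~\eqref{eq:a} and~\eqref{eq:b}. Moreover, $h(x,j)=p+(1-2p)j$ gives~\eqref{eq:c}, and $I(S;\hat S)=I(X;Y)$. The strategies therefore form a Nash equilibrium for every $n$.

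\subsection{Two Counterexamples to the Printed Statement}
Both examples use $X=S$, the channel $Y=X\oplus J$ and Hamming distortion. Both satisfy~\eqref{eq:a}, \eqref{eq:b} and~\eqref{eq:printed}, which are all the hypotheses printed in~\cite{bdp}. In each, one player gains at no extra cost, so no other choice of budgets would help. The deviations apply letter by letter at every $n$.

\begin{example}[The information equality]
Let $S\sim\mathrm{Bern}(1/2)$ and $J\sim\mathrm{Bern}(1/4)$ be independent. Take $\rho_X$ constant and $\rho_{J|X}(j|x)=j$, and let the decoder flip $Y$ with probability $1/4$. Then~\eqref{eq:a} holds by symmetry, and~\eqref{eq:b} holds because $p_{S|\hat S}$ is binary symmetric with crossover probability $3/8$. Since $h(x,j)=1/4+j/2$, condition~\eqref{eq:printed} holds with $c_1=4$ and $c_2=-1/2$. Yet the decoder $\hat S=Y$ lowers the distortion from $3/8$ to $1/4$.
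\end{example}

\begin{example}[The factor $p_X(x)$]
Let $S\sim\mathrm{Bern}(3/8)$ and $\hat S=Y$, so that $I(S;\hat S)=I(X;Y)$. Take $p_{J|X}(1|0)=1/10$ and $p_{J|X}(1|1)=1/2$, and let $\rho_X$ equal the divergence in~\eqref{eq:a}. The pair $(S,\hat S)$ takes the values $00,01,10,11$ with probabilities $\frac9{16},\frac1{16},\frac3{16},\frac3{16}$. Thus $p_{S|\hat S}$ is binary symmetric with crossover probability $D^*=1/4$, and~\eqref{eq:b} holds.

Here $h(x,j)=j$. The costs $\rho_{J|X}(j|0)=5j$ and $\rho_{J|X}(j|1)=3j$ satisfy~\eqref{eq:printed} with $c_1=8$ and $c_2=0$, and they give $P_J=7/8$. Now let the jammer leave the zeros alone and flip each one with probability $7/9$. Its cost is $3\cdot\frac38\cdot\frac79=\frac78$, while the distortion rises to $\frac38\cdot\frac79=\frac7{24}>\frac14$.
\end{example}

\section{Discussion}\label{sec:discussion}
We first show that the corrections lose nothing. If $d(s,\hat s)$ depends on $s$ alone, the payoff is constant and~\eqref{eq:nash} is trivial. In every other case we have the following converse, which plays no part in the proof of Theorem~\ref{thm:main}.

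\begin{proposition}
Let the alphabets be finite, and assume~\eqref{eq:budgets}, \eqref{eq:a} and~\eqref{eq:b}. Suppose that $d(s,\hat s)$ is not a function of $s$ alone. If~\eqref{eq:nash} holds for every $n$, then~\eqref{eq:c} holds for some $\mu\ge0$ and $m$, and $I(S;\hat S)=I(X;Y)$.
\end{proposition}
\begin{proof}
Restrict $x$ to the support of $p_X$. By~\eqref{eq:nash} with $n=1$, the pmf $p_Xp_{J|X}$ maximizes $\sum_{x,j}q(x,j)h(x,j)$ subject to
\begin{equation*}
q\ge0,\qquad \sum_j q(x,j)=p_X(x),\qquad \sum_{x,j}q(x,j)\rho_{J|X}(j|x)\le P_J .
\end{equation*}
Let $m(x)$ and $\mu\ge0$ be optimal dual variables of this linear program. Dual feasibility and complementary slackness give~\eqref{eq:c}.

Next, let $\phi(s)$ minimize $d(s,\cdot)$. We claim that $\E[d(S,\phi(S))]<D^*$. Fix a letter $\hat s_0$ of positive probability. Since $d$ is finite, \eqref{eq:b} shows that every pair $(s,\hat s_0)$ has positive probability. If the claim failed, $\hat s_0$ would therefore minimize $d(s,\cdot)$ for every $s$. This means $p_{S|\hat S}(s|\hat s_0)\ge p_{S|\hat S}(s|\hat s)$ for all $s$ and $\hat s$. Both sides sum to one over $s$, so they would be equal, and $d$ would depend on $s$ alone. This proves the claim.

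By data processing, $I(S;\hat S)\le I(X;Y)$. Suppose that the inequality is strict. Let $S'$ equal $\phi(S)$ with a small positive probability and $\hat S$ otherwise. Then $\E[d(S,S')]<D^*$ and, by continuity, $I(S;S')<I(X;Y)$.

The direct part of the separation theorem~\cite{shannon,gallager} states that, if $I(S;S')<I(X;Y)$, then for every $\epsilon>0$ and all large $n$ there is a code for the channel $p_{Y|X}$ with distortion at most $\E[d(S,S')]+\epsilon$ whose codewords each cost at most $n\E[\rho_X(X)]$. For small $\epsilon$, this contradicts~\eqref{eq:nash}.
\end{proof}

We now compare the proofs. The two factors of $L$ correspond to the classical dual bounds on the rate-distortion function and on capacity~\cite{gallager}. The usual argument establishes these bounds separately and joins them by data processing. Multiplying the factors before taking expectations, as in~\cite{kv}, replaces all three steps by the single sum~\eqref{eq:mean}. Neither optimization problem has to be introduced, reduced to a single letter, or solved.

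Part~B is weak duality for a linear program, and its single-letter form is the idea behind~\cite[Lemma~7]{bdp}. Since~\eqref{eq:c} holds pointwise, it can be applied to a block strategy directly. This removes the distortion cost function and the reduction to i.i.d.\ jamming, that is, Theorem~3, Claims~4 and~5, and Lemma~6 of~\cite{bdp}.

\section{Conclusion}\label{sec:conclusion}
We proved the matching theorem of~\cite{bdp}, with the information equality restored and the jammer condition repaired, from one likelihood ratio and one conditional expectation. With budgets equal to the costs spent, the equilibrium holds at every block length and against randomized strategies. For finite alphabets and a non-constant payoff, the two corrected conditions are also necessary for this conclusion, given the other hypotheses.

\end{document}
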